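# On the Fluctuation–Dissipation Relation in Generalised Langevin Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chak, Kantas and Pavliotis proved that simulated annealing with the generalised Langevin equation finds a global minimum when friction and noise satisfy the fluctuation–dissipation relation. We determine how far this hypothesis can be relaxed. We treat their continuous time dynamics, with the temperature in the drift, for confining Morse potentials with bounded Hessian and for noise that is nondegenerate at frequency zero. Slow logarithmic cooling succeeds on every such potential if and only if the relation holds, up to a scalar factor, at frequency zero alone. The Gibbs measure need not be invariant. A violation of the condition is measured by an explicit ratio $\kappa>1$, which is a sharp threshold for double wells. If the global well is more than $\kappa$ times as deep as the other one, slow cooling finds it. For every depth ratio in $(1,\kappa)$, we construct a double well on which slow cooling converges in probability to the wrong minimum.

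## 1 Introduction

Simulated annealing minimises a nonconvex function $U:\mathbb R^n\to\mathbb R$ by running a stochastic dynamics at a temperature $T_t$ that tends to zero. For reversible chains and for overdamped Langevin dynamics, the schedule $T_t=E/\ln t$ succeeds once $E$ exceeds a critical depth of $U$ [5, 6]. The underdamped case is treated in [11, 8]. Chak, Kantas and Pavliotis [2] added memory and proved convergence for

$$
\begin{aligned}
dX_t&=Y_t\,dt,\\
dY_t&=-\nabla U(X_t)\,dt+\lambda^\top Z_t\,dt,\\
dZ_t&=-\lambda Y_t\,dt-T_t^{-1}AZ_t\,dt+\Sigma\,dW_t,
\end{aligned}\tag{1.1}
$$

where $Z_t\in\mathbb R^m$ and $W$ is a standard $m$-dimensional Wiener process. A related third order dynamics is studied in [15].

In [2], $A$ is symmetric and $\Sigma\Sigma^\top=2A$. One of the matrices in their experiments is not symmetric, and they call the symmetry assumption "probably superfluous". For such a matrix, $\Sigma\Sigma^\top=2A$ has no solution, so the noise must be chosen in another way. The usual choice [1] is the fluctuation–dissipation relation

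$$\Sigma\Sigma^\top=A+A^\top,\tag{1.2}$$

which keeps the Gibbs density $\exp\big(-(U+|y|^2/2+|z|^2/2)/T\big)$ invariant at constant temperature. In this paper we ask which triples $(\lambda,A,\Sigma)$ make (1.1) a correct optimisation algorithm.

The answer involves the matrices

$$B=\lambda^\top A^{-1},\qquad G=B\lambda,\qquad S=\tfrac12(G+G^\top),\qquad D=\tfrac12B\Sigma\Sigma^\top B^\top.\tag{1.3}$$

Here $G$ is the integral of the memory kernel $\lambda^\top e^{-sA}\lambda$, and $2D$ is the spectral density of the random force at frequency zero, both at $T=1$. Let

$$\theta_-=\min_{e\ne0}\frac{e^\top De}{e^\top Se},\qquad \theta_+=\max_{e\ne0}\frac{e^\top De}{e^\top Se},\qquad \kappa=\frac{\theta_+}{\theta_-}.\tag{1.4}$$

Since $S=\frac12B(A+A^\top)B^\top$, we have $\kappa=1$ exactly when

$$B\big(\Sigma\Sigma^\top-\theta(A+A^\top)\big)B^\top=0\quad\text{for some }\theta>0.\tag{1.5}$$

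We show that (1.5) is the exact condition.

The reason is that the memory time in (1.1) is of order $T_t$. At a low temperature $T$, the system resembles an underdamped Langevin equation with friction $TG$ and noise covariance $2T^2D$. White noise limits on bounded time intervals, as in [12], do not settle the question, because annealing is decided by exponentially rare events. The entropy methods of [2, 11, 15] use an explicit invariant measure, which we do not have. The small noise theory for a fixed drift [3] does not apply directly either, since the friction vanishes with $T$ and the limiting flow is Hamiltonian.

Several ideas below have precedents. Annealing without detailed balance is governed by a quasipotential; see [7] for elliptic diffusions and [14] for finite chains. Landauer [9] observed that uneven heating can reverse the relative stability of two wells. Rey-Bellet and Thomas [13] used time reversal to compare the quasipotential of an oscillator chain, at fixed friction, with the energy divided by the two bath temperatures. Thermostats that deliberately violate (1.2) appear in [1]. We know of no earlier convergence or nonconvergence theorem for annealing with (1.1) in the absence of an invariant Gibbs measure.

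### 1.1 Contributions and organisation of the paper

The following results hold for confining Morse potentials with bounded Hessian, with $A+A^\top$ and $D$ positive definite and $\lambda$ of rank $n$.

- Theorem 4 proves convergence to the global minima under (1.5), with a rate, for sufficiently slow cooling. This covers every invertible $\Sigma$ when $n=1$. It also covers the nonsymmetric matrix of [2] with any invertible noise matrix of the same block form.
- Theorem 5 shows that $\kappa$ is the sharp threshold for the ratio of the depths in a double well. Below the threshold, we construct a potential on which slow cooling selects the wrong minimum with probability tending to one.
- Corollary 6 concludes that (1.5) is necessary and sufficient for slow logarithmic cooling to succeed on the whole class.

Section 2 states the assumptions and derives the theorems from three propositions. Section 3 gives examples, Section 4 proves the propositions, and Section 5 lists what remains open.

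## 2 Main Result

**Assumption 1.** The function $U$ is smooth, has bounded Hessian, and all its critical points are nondegenerate. There are constants $r_1,U_g>0$ such that $x\cdot\nabla U(x)\ge r_1|x|^2-U_g$. We normalise $\min U=0$.

**Assumption 2.** The matrix $\lambda\in\mathbb R^{m\times n}$ has rank $n$, and $A+A^\top$ and $D$ are positive definite.

**Assumption 3.** The schedule $T_t>0$ is continuously differentiable and tends to zero. For some $E,\widetilde T>0$ and all large $t$,
$$T_t\ge E/\ln t,\qquad |T_t'|\le\widetilde T/t.$$
The initial condition is independent of $W$ and has a finite second moment.

*Remark 1.* The conditions on the schedule have the same form as in [2]. That paper also allows certain potentials that are not Morse, which we do not treat. We need no uniqueness of saddles or separation of depths. Assumption 2 implies that $S$ is positive definite, and its condition on $D$ holds whenever $\Sigma$ is invertible.

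The potential has finitely many local minima $p_i$, $i\in\mathcal I$. Write $U_i=U(p_i)$, and let $h_{ij}$ be the infimum of $\max U$ over continuous paths from $p_i$ to $p_j$. For a nonempty proper subset $J\subset\mathcal I$, put $h(J)=\min\{h_{ij}:i\in J,\ j\notin J\}$. Hajek's critical depth [5] is
$$E_*=\max_{j:\,U_j>0}\ \min_{l:\,U_l<U_j}(h_{jl}-U_j),$$
with $E_*=0$ if all minima are global.

We study the process at a large time $t$ through the wells that it visits shortly before. Fix $E'\in(0,E)$ and set
$$T=T_t,\qquad \beta=T^{-1},\qquad \tau=\beta^{5/4},\qquad w=e^{E'\beta},$$
$$V_s=Y_s+TBZ_s,\qquad H(x,v)=U(x)+\tfrac12|v|^2,\qquad \mathbf p_i=(p_i,0).$$
All asymptotic notation refers to $t\to\infty$. A quantity is *negligible* if it is $O(e^{-M\beta})$ for every $M$.

Let $\mathcal O_i$ be the component of $\{H\le U_i+\rho\}$ that contains $\mathbf p_i$. Here $\rho>0$ is fixed, and so small that the corresponding components of $\{H\le U_i+2\rho\}$ lie in disjoint balls on which $H$ is uniformly convex. Define stopping times by $s_0=t-w$ and
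$$s_{k+1}=(s_k+2\tau)\wedge\inf\Big\{s\ge s_k+\tau:(X_s,V_s)\in\textstyle\bigcup_i\mathcal O_i\Big\}.$$
For $k\ge1$, put $I_k=i$ if
$$s_k\le t,\qquad (X_{s_k},V_{s_k})\in\mathcal O_i,\qquad T|Z_{s_k}|^2\le\beta^{1/8}.$$
If these conditions hold for no $i$, then $I_k$ and all later labels are set equal to a cemetery state $\dagger$. Let $\mathbb P_k$ denote probability conditional on the past at time $s_k$, and let
$$N_j(s)=\#\{k\ge1:\ s-2\tau\le s_k\le s,\ I_k=j\}\le3.$$

The proofs of the next three propositions are in Section 4. Their bounds are uniform in $k$ and in the past.

**Proposition 1.** *Under Assumptions 1–3, the following hold.*

*(i) The probability that $I_k=\dagger$ for some $k\ge1$ with $s_k\le t$ is negligible.*

*(ii) For each fixed $h$, on $\{I_k=i\}$,*
$$\mathbb P_k\Big(\sup_{s_k\le s\le s_k+2\tau}H(X_s,V_s)\ge h\Big)\le\exp\Big(-\beta\,\frac{h-U_i-\rho}{\theta_+}+o(\beta)\Big).$$

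*(iii) Each nonempty proper subset $J\subset\mathcal I$ contains a deterministic $i$, which may depend on $t$, such that on $\{I_k=i\}$,*
$$\mathbb P_k(I_{k+1}\notin J)\ge\exp\Big(-\beta\,\frac{h(J)-U_i}{\theta_-}-o(\beta)\Big).$$

A path from $\mathcal O_i$ to another set $\mathcal O_j$ must reach $\{H\ge h_{ij}\}$. Thus (ii) with $h=h_{ij}$ also bounds $\mathbb P_k(I_{k+1}=j)$.

The sequence $(I_k)$ is not Markov, but bounds of this kind control its law. A *landscape* on $\mathcal I$ consists of numbers $u_i$ with $\min_iu_i=0$ and symmetric numbers $g_{ij}$ such that
$$g_{ii}=u_i<g_{ij}\quad(j\ne i),\qquad g_{ij}\le\max(g_{il},g_{lj}).$$
Define $g(J)$ in the same way as $h(J)$. The depth of $j$ is $\mathsf d_j=\min\{g_{jl}:u_l<u_j\}-u_j$, with $\mathsf d_j=\infty$ if $u_j=0$.

**Proposition 2.** *Fix a landscape whose finite depths are less than $E'$. There are $C,\eta_0>0$, depending only on the landscape and $E'$, with the following property. Let $0<\eta<\eta_0$, and suppose that for all large $t$:*

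*(a) whenever $j\ne i$ and $u_j>0$, we have $\mathbb P_k(I_{k+1}=j)\le e^{-\beta(g_{ij}-u_i-\eta)}$ on $\{I_k=i\}$;*

*(b) each nonempty $J\subset\{j:u_j>0\}$ contains a deterministic $i$ such that, for all $k$, we have $\mathbb P_k(I_{k+1}\notin J)\ge e^{-\beta(g(J)-u_i+\eta)}$ on $\{I_k=i\}$.*

*Then $\mathbb EN_j(t)\le e^{-\beta(u_j-C\eta)}$ for every $j$ and all large $t$.*

A *double well* is a potential satisfying Assumption 1 with exactly two local minima, where $U_1<U_2$. Its depths are $d_i=h_{12}-U_i$, so that $d_1>d_2$.

**Proposition 3.** *Let Assumption 2 hold and let $0<d_2<d_1<\kappa d_2$. There are a double well with these depths and constants $0<c_1<c_2<d_2/\theta_-$ and $C$, independent of $\rho$, such that under Assumption 3,*
$$\mathbb P_k(I_{k+1}\ne1)\ge e^{-\beta c_1-o(\beta)}\quad\text{on }\{I_k=1\},$$
$$\mathbb P_k(I_{k+1}=1)\le e^{-\beta(c_2-C\rho)+o(\beta)}\quad\text{on }\{I_k=2\}.$$

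We can now state and prove the main results.

**Theorem 4.** *Let Assumptions 1–3 hold, with $D=\theta S$ and $E>E_*/\theta$. Then for every $\delta>0$,*
$$\limsup_{t\to\infty}\,T_t\ln\mathbb P\big(U(X_t)>\min U+\delta\big)\le-\frac\delta\theta.$$
*In particular, $U(X_t)\to\min U$ in probability.*

*Proof.* Choose $E'\in(E_*/\theta,E)$ and the landscape $u_i=U_i/\theta$, $g_{ij}=h_{ij}/\theta$. Take $\eta$ small and $\rho<\theta\eta$. Since $\theta_-=\theta_+=\theta$, Proposition 1 gives both hypotheses of Proposition 2. Some $s_k$ lies in $[t-2\tau,t]$. By Proposition 1(i) and (ii), up to a negligible term,
$$\mathbb P(U(X_t)>\delta)\le\sum_j\mathbb EN_j(t)\,e^{-\beta(\delta-U_j-\rho)/\theta+o(\beta)}\le e^{-\beta(\delta/\theta-(C+1)\eta)+o(\beta)}.$$
Let $\eta\to0$. ∎

*Remark 2.* For $T_t=E/\ln t$ the bound is $t^{-\delta/(\theta E)+o(1)}$. The exponent in [2], where $\theta=1$, is arbitrarily close to $\min\{(1-\hat E/E)/2,\ \delta/E\}$, with $\hat E$ their critical constant. Theorem 4 removes the first term for Morse potentials. Large deviation rates for overdamped annealing were obtained in [10].

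**Theorem 5.** *Let Assumption 2 hold and let $d_1>d_2>0$. Call a schedule slow if it satisfies Assumption 3 with $E>d_2/\theta_-$. For initial conditions as in Assumption 3, the following hold.*

*(i) If $d_1>\kappa d_2$, then on every double well with depths $d_1,d_2$ and for every slow schedule, $X_t$ converges in probability to the global minimum $p_1$.*

*(ii) If $d_1<\kappa d_2$, there is a double well with depths $d_1,d_2$ on which, for every slow schedule, $X_t$ converges in probability to the non-global minimum $p_2$.*

*Proof.* Choose $E'\in(d_2/\theta_-,E)$. For (i), use the landscape
$$u_1=0,\qquad u_2=d_1/\theta_+-d_2/\theta_-,\qquad g_{12}=d_1/\theta_+.$$
For (ii), use the potential of Proposition 3 and the landscape
$$u_1=c_2-c_1,\qquad u_2=0,\qquad g_{12}=c_2.$$
In each case, let $i$ be the index with $u_i=0$ and $j$ the other one. Then $u_j>0$ and $\mathsf d_j<E'$.

Fix $\eta<\eta_0$ with $C\eta<u_j$. For every sufficiently small $\rho$, Proposition 1 in case (i) and Proposition 3 in case (ii) give the hypotheses of Proposition 2. Hence $\mathbb EN_j(t)\to0$. By Proposition 1(i) and (ii), with probability tending to one, $(X_t,V_t)$ lies in the component of $\{H\le U_i+2\rho\}$ containing $\mathbf p_i$. This component shrinks to $\mathbf p_i$ as $\rho\to0$. ∎

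**Corollary 6.** *Under Assumption 2, and for any initial condition as in Assumption 3, the following are equivalent.*

*(a) Condition (1.5) holds.*

*(b) For each $U$ satisfying Assumption 1 and all sufficiently large $E$, the schedule $T_t=E/\ln(e+t)$ gives $U(X_t)\to\min U$ in probability.*

*Proof.* Theorem 4 shows that (a) implies (b). If (a) fails, then $\kappa>1$ and Theorem 5(ii) contradicts (b). ∎

## 3 Examples

### 3.1 Choices of noise

If $n=1$, then $D$ and $S$ are positive numbers and (1.5) is automatic. No relation between friction and noise is needed.

The same is true in every dimension when
$$A=\tilde A\otimes I_n,\qquad\lambda=\tilde\lambda\otimes I_n,\qquad\Sigma=\tilde\Sigma\otimes I_n,$$
with $\tilde\lambda$ a column vector, because $D$ and $S$ are then multiples of $I_n$. The nonsymmetric example $A_2$ of [2] has
$$\tilde A=\begin{pmatrix}1.9&0.4\\0.1&0.1\end{pmatrix},\qquad\tilde\lambda=\begin{pmatrix}1\\0\end{pmatrix}.$$
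The symmetric part of $\tilde A$ is positive definite, and $B=(2/3,\,-8/3)\otimes I_n$. With $\Sigma=I_{2n}$ we obtain $S=\frac23I_n$, $D=\frac{34}9I_n$ and $\theta=17/3$. Theorem 4 applies, although $\Sigma\Sigma^\top$ is not a multiple of $A+A^\top$ and so the Gibbs density is not invariant at any temperature.

In contrast, if $m=n$ then $B$ is invertible, and (1.5) is (1.2) up to a scalar. For instance, take $n=2$, $A=\lambda=I_2$ and $\Sigma=\sqrt2\,\mathrm{diag}(1+\epsilon,1)$ with $\epsilon>0$. Then $\kappa=(1+\epsilon)^2$. An arbitrarily small change in the noise therefore destroys the conclusion of [2] for some potential.

### 3.2 A double well with a hot and a cold direction

Suppose that $d_2<d_1<\kappa d_2$, which forces $n\ge2$. Choose unit vectors $e_\pm$ with $De_\pm=\theta_\pm Se_\pm$. Choose positive numbers $d'<d_2$, $a_1<1/\theta_-$ and $b_1>1/\theta_+$ such that
$$c_1:=b_1d_1<a_1d'=:c_2.\tag{3.1}$$

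Let $f:\mathbb R\to\mathbb R$ be smooth, with $f(\xi)=\xi^2$ for large $|\xi|$. Let it have exactly three critical points, all nondegenerate: minima at $0$ and $4$, and a maximum at $3$. We require
$$f(4)=0,\qquad f(3)=d_1,\qquad f(0)=d_1-d_2,\qquad f(\pm1)=f(0)+d'.$$
Let $O:[0,\infty)\to SO(n)$ be smooth, constant on $[0,2]$ with $O(0)e_-=e_+$, and equal to the identity on $[5/2,\infty)$. For a large constant $\omega$, to be fixed in Section 4.7, set
$$U^\circ(x)=f(e_+\cdot x)+\frac{\omega^2}2\big|x-(e_+\cdot x)e_+\big|^2,\qquad U(x)=U^\circ\big(O(|x|)x\big).\tag{3.2}$$

The map $x\mapsto O(|x|)x$ is a diffeomorphism that equals the identity outside a ball. Hence $U$ is a double well with depths $d_1,d_2$, global minimum $p_1=4e_+$, local minimum $p_2=0$ and saddle $3e_+$.

The potential is a narrow bent valley. Its deeper well lies along the hot direction $e_+$, and its shallower well lies along the cold direction $e_-$. Proposition 3 says that the deeper well is the easier one to leave.

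## 4 Proofs

### 4.1 Notation and preliminaries

Constants $c,C>0$ are independent of $t$ and may change from line to line. We always take $t$ large. Put $\sigma=B\Sigma$, so that $\sigma\sigma^\top=2D$.

For $\Gamma\in\{G,G^\top,-G\}$, let $\mathbf P_\zeta^\Gamma$ be the law of the solution $\zeta_s=(x_s,v_s)$ of
$$dx_s=v_s\,ds,\qquad dv_s=-\nabla U(x_s)\,ds-T\Gamma v_s\,ds+T\sigma\,dW_s,\qquad\zeta_0=\zeta.\tag{4.1}$$
Since $D$ is invertible, adding a drift $b_s$ to the second equation amounts to replacing $W$ by $W+\int\alpha\,ds$, with $|\alpha_s|\le C\beta|b_s|$.

**Lemma 7.** *Let $\alpha$ be progressively measurable, with $\int|\alpha|^2ds\le K$ almost surely. Let $\mathbb Q$ be the Girsanov measure under which $W+\int\alpha\,ds$ is a Wiener process. For every event $\mathcal A$ of positive probability,*
$$\Big|\sqrt{-\ln\mathbb P(\mathcal A)}-\sqrt{-\ln\mathbb Q(\mathcal A)}\Big|\le\sqrt{K/2}.$$

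*Proof.* For $p>1$, the density has $L^p$ norm at most $e^{(p-1)K/2}$. With $a=-\ln\mathbb P(\mathcal A)$, Hölder's inequality gives
$$-\ln\mathbb Q(\mathcal A)\ge(1-1/p)a-(p-1)K/2.$$
If $a>K/2$, the choice $p=\sqrt{2a/K}$ makes the right side $(\sqrt a-\sqrt{K/2})^2$. If $a\le K/2$, this direction of the claim is trivial. The other direction follows by exchanging $\mathbb P$ and $\mathbb Q$. ∎

We use a coupling by change of measure, as in [4]. If $q$ is an $\mathbb R^n$-valued cubic polynomial, then $(x+q,v+\dot q)$ solves (4.1) on $[0,1]$ with the additional drift
$$\ddot q+\nabla U(x+q)-\nabla U(x)+T\Gamma\dot q.\tag{4.2}$$
The values of $(q,\dot q)$ at $0$ and $1$ can be prescribed, and (4.2) is bounded by a constant times their size. Prescribe $\zeta'-\zeta$ and $0$. Lemma 7 then gives, for events $\mathcal A$ depending only on the path from time $1$ onwards,
$$\sqrt{-\ln\mathbf P^\Gamma_{\zeta'}(\mathcal A)}\le\sqrt{-\ln\mathbf P^\Gamma_\zeta(\mathcal A)}+C\beta|\zeta-\zeta'|.\tag{4.3}$$

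### 4.2 Lyapunov function

Put $\bar w=T^4t$. Assumption 3 gives $t\ge e^{E\beta}$, so $2\tau\le w\le\bar w/2$. For $|s-t|\le\bar w$, it also gives $\epsilon_s:=T/T_s-1=O(T^3)$. On this interval, (1.1) yields
$$dV_s=\big(-\nabla U(X_s)-TGY_s-\epsilon_s\lambda^\top Z_s\big)ds+T\sigma\,dW_s.\tag{4.4}$$

Fix $a>0$ smaller than the least eigenvalue of $S$. We use the following variant of the Lyapunov function in [2]:
$$R=1+H(x,v)+aT\,x\cdot v+T|z|^2,\qquad v=y+TBz.$$
By Assumption 1, $1+U$ is comparable to $1+|x|^2$. Hence $R\ge\frac12(1+H)+T|z|^2$. Write $R_s$ for its value along (1.1).

**Lemma 8.** *(i) The probability that $\sup_{t-w\le s\le t}R_s>\beta^{1/8}$ is negligible.*

*(ii) Start (1.1) at a time $s\in[t-w,t]$ from a state with $R\le2\beta^{1/8}$. The probability that $\int_s^{s+2\tau}|Z|^2\ge\sqrt\beta$ is negligible, uniformly in $s$ and in the state.*

*Proof.* Let $L_s$ be the generator of (1.1). By (4.4) and Assumption 1,
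$$
\begin{aligned}
L_sH&\le-Tv^\top Sv+CT(1+|x|+|v|)|z|+CT^2,\\
L_s(x\cdot v)&\le|v|^2-r_1|x|^2+U_g+CT(|x|^2+|v|^2+|z|^2),\\
L_s(T|z|^2)&\le-c|z|^2+CT|v||z|+CT.
\end{aligned}
$$
Young's inequality gives
$$L_sR\le-cTR-c|z|^2+CT.\tag{4.5}$$
The quadratic variation of $R_s$ grows at rate at most $CT^2(R+|z|^2)$. So for a small fixed $a'>0$, the function $F=e^{a'\beta R}$ satisfies
$$L_sF\le(-cR-c\beta|z|^2+C)F,\qquad\text{and hence}\qquad L_sF\le-F+e^{C\beta}.\tag{4.6}$$

By the first inequality, $F\exp\big(\int(c\beta|Z|^2-C)\big)$ is a supermartingale. The probability in (ii) is therefore at most $\exp(C\beta^{9/8}+C\tau-c\beta^{3/2})$, which is negligible.

For (i), choose a constant $\bar R\ge1$ such that $L_sR\le-cTR$ on $\{R>\bar R\}$. Let $\varsigma$ be the first time after $t-\bar w$ at which $R_s\le\bar R$. The energy $U+|y|^2/2+|z|^2/2$ has drift at most $\frac12\mathrm{Tr}\,\Sigma\Sigma^\top$ at all times, so $\mathbb ER_{t-\bar w}\le Ct$. It follows that
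$$\mathbb P(\varsigma>t-w)\le Ct\,e^{-cT^5t},$$
which is negligible because $T\ge E/\ln t$.

The second inequality in (4.6) gives $\mathbb E[F_{t-w};\,\varsigma\le t-w]\le e^{C\beta}$. It also shows that $F_s+(t-s)e^{C\beta}$ is a nonnegative local supermartingale on $[t-w,t]$. By the maximal inequality, the rest of the probability in (i) is at most $(1+w)\exp(C\beta-a'\beta^{9/8})$. ∎

### 4.3 Removal of the memory

For a Borel set $\mathcal A$ of continuous paths $[0,2\tau]\to\mathbb R^{2n}$, let $\mathcal A^+$ be its open $\sqrt T$-neighbourhood in the uniform norm.

**Lemma 9.** *Start (1.1) as in Lemma 8(ii), and shift time to begin at zero. Let $\zeta$ be the initial value of $(X,V)$. For each constant $c_0\ge0$, uniformly in the starting time and state,*
$$\mathbf P^G_\zeta(\mathcal A^+)\le e^{-c_0\beta+o(\beta)}\ \Longrightarrow\ \mathbb P\big((X,V)\in\mathcal A\big)\le e^{-c_0\beta+o(\beta)},$$
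$$\mathbf P^G_\zeta(\mathcal A)\ge e^{-c_0\beta-o(\beta)}\ \Longrightarrow\ \mathbb P\big((X,V)\in\mathcal A^+\big)\ge e^{-c_0\beta-o(\beta)}.$$

*Proof.* Let $\xi$ solve $\dot\xi=TBZ-\xi$ with $\xi_0=0$, and set $\hat X=X+\xi$ and $\hat V=V-\xi$. Then $d\hat X=\hat V\,ds$ and $Y=\hat V-\dot\xi$. By (4.4), $(\hat X,\hat V)$ solves (4.1) with $\Gamma=G$ and the additional drift
$$b=\nabla U(\hat X)-\nabla U(X)+(TG-I)\dot\xi-\epsilon_s\lambda^\top Z.$$
On every interval $[0,s]$, Young's convolution inequality gives $\|\xi\|_\infty+\|\xi\|_{L^2}\le CT\|Z\|_{L^2}$. Hence $\|b\|_{L^2}\le CT\|Z\|_{L^2}$, and the corresponding shift of $W$ satisfies $\|\alpha\|_{L^2}\le C\|Z\|_{L^2}$.

Set $\alpha$ to zero once $\int|Z|^2$ reaches $\sqrt\beta$. Let $\tilde\zeta$ solve (4.1) with $\Gamma=G$, driven by $W+\int\alpha\,ds$. Under the Girsanov measure, $\tilde\zeta$ has law $\mathbf P^G_\zeta$, and Lemma 7 applies with $K=C\sqrt\beta=o(\beta)$.

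Under $\mathbb P$, Lemma 8(ii) shows that outside a negligible event, $\tilde\zeta=(\hat X,\hat V)$ and $\|\tilde\zeta-(X,V)\|_\infty\le CT^{3/4}<\sqrt T$. Both implications follow. ∎

### 4.4 Dissipation

For $\Gamma\in\{G,G^\top\}$, Itô's formula for (4.1) reads
$$d(\beta H)=(-v^\top Sv+T\,\mathrm{Tr}D)\,ds+v^\top\sigma\,dW.\tag{4.7}$$
Since $D\le\theta_+S$, for each $\mu>0$ the process
$$\exp\Big(\mu\beta H(\zeta_s)+\mu(1-\mu\theta_+)\int_0^sv^\top Sv-\mu Ts\,\mathrm{Tr}D\Big)\tag{4.8}$$
is a supermartingale. Taking $\mu=1/\theta_+$ and using $T\tau=\beta^{1/4}$, we obtain
$$\mathbf P^\Gamma_\zeta\Big(\sup_{s\le2\tau}H(\zeta_s)\ge h\Big)\le\exp\Big(-\beta\,\frac{h-H(\zeta)}{\theta_+}+C\beta^{1/4}\Big).\tag{4.9}$$

Let $\mathcal N_i$ be the ball of radius $T^{5/12}$ about $\mathbf p_i$.

**Lemma 10.** *Let $\Gamma\in\{G,G^\top\}$. The following hold under $\mathbf P^\Gamma_\zeta$, uniformly over $H(\zeta)\le2\beta^{1/8}$.*

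*(i) Let $\mathcal O$ be a fixed neighbourhood of $\{\mathbf p_i:i\in\mathcal I\}$. The probability of avoiding $\mathcal O$ throughout a given subinterval of $[0,2\tau]$ of length $\tau/8$ is negligible.*

*(ii) Uniformly in $s\in[\tau/4,\tau]$, the probability that $\zeta_s\in\bigcup_i\mathcal N_i$ tends to one.*

*Proof.* We first show that the process soon leaves an unstable equilibrium. Let $p$ be a critical point of $U$ that is not a minimum, and let
$$M=\begin{pmatrix}0&I\\-\nabla^2U(p)&0\end{pmatrix}.$$
The eigenvalues of $M$ are real or purely imaginary, and there is an eigenvector $\Delta_0$ with a positive eigenvalue. Choose $\nu>0$ below all the positive eigenvalues. Since $M-\nu I$ has no eigenvalue on the imaginary axis, there is a symmetric $Q$ with
$$Q(M-\nu I)+(M-\nu I)^\top Q>0.$$
This inequality implies $\Delta_0^\top Q\Delta_0>0$, and it survives small perturbations of $M$. So there is a small ball about $(p,0)$ with the following property. While two solutions driven by the same noise stay in the ball, their difference $\Delta$ satisfies
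$$\frac d{ds}\Delta^\top Q\Delta\ge2\nu\,\Delta^\top Q\Delta.$$

Use (4.2) to construct a second process that starts at the same point as $\zeta_s$, differs from it by $c'T\Delta_0$ at time $1$, and then solves (4.1) with the same noise. The two processes cannot both stay in the ball throughout $[1,\ell]$, where $\ell=C\ln\beta$. For a small enough constant $c'$, Lemma 7 shows that their probabilities of staying differ by at most $1/2$. Hence, from any point of the ball, the process reaches its boundary by time $\ell$ with probability at least $1/4$.

Next, integrating (4.1) and using the bound on the Hessian gives, for $s\le1$,
$$|v_s-v_0+s\nabla U(x_0)|\le C\|v\|_{L^2(0,1)}+CT\sup_{[0,1]}|W|.$$
Taking $L^2$ norms in $s$ bounds $|v_0|+|\nabla U(x_0)|$ by an expression of the same form. Outside fixed neighbourhoods of the equilibria, $|v|+|\nabla U(x)|$ is bounded below. Together with the previous paragraph, this shows that from every starting point outside $\mathcal O$,
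$$\int_0^{\ell+1}|v|^2\ge c\quad\text{with probability at least }1/8.$$

Divide the interval in (i) into pieces of length $\ell+1$. Call a piece successful if it starts in $\mathcal O$ or contributes at least $c$ to $\int|v|^2$. The number of pieces is of order $\tau/\ln\beta\gg\beta$. By Azuma's inequality, at least one sixteenth of them are successful, outside a negligible event. If $\mathcal O$ is avoided, this forces $\int_0^{2\tau}|v|^2>\beta^{7/6}$. By (4.8) with $\mu=1/(2\theta_+)$, the last event has probability at most $\exp(C\beta^{9/8}-c\beta^{7/6})$. This proves (i).

For (ii), with probability tending to one the process enters some $\mathcal O_i$ before time $\tau/8$. By (4.9), with probability tending to one it then stays in the corresponding component of $\{H\le U_i+2\rho\}$. There the function
$$F_i=H-U_i+aT(x-p_i)\cdot v$$
is comparable to $|\zeta-\mathbf p_i|^2$, and its drift is at most $-cTF_i+CT^2$. On the event of staying, the expectation of $F_i(\zeta_s)$ is thus at most $Ce^{-cT\tau}+CT=O(T)$. Markov's inequality proves (ii). ∎

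### 4.5 Crossing a barrier

Put $r=T^{2/3}$, and let $\mathbb B(\zeta)$ be the ball of radius $r$ about $\zeta$. Since $\beta r=o(\sqrt\beta)$, inequality (4.3) shows that a lower bound $e^{-c_0\beta-o(\beta)}$ is preserved when the starting point moves by $O(r)$.

Let $\varphi$ be the time-one map of the Hamiltonian flow of $H$, and let $k_0=\lceil\beta^{3/10}\rceil$. A *pseudo-orbit* is a sequence $\zeta^0,\dots,\zeta^{k_0}$ in a fixed bounded set with $|\zeta^{k+1}-\varphi(\zeta^k)|\le Cr$.

**Lemma 11.** *Let $\Gamma=\pm G$. For every pseudo-orbit and every $\zeta\in\mathbb B(\zeta^0)$,*
$$\mathbf P^\Gamma_\zeta\big(\zeta_{k_0}\in\mathbb B(\zeta^{k_0})\big)\ge e^{-o(\beta)},$$
*uniformly. Moreover, every point of $\mathcal N_i$ is joined to $\mathbf p_i$ by a pseudo-orbit.*

*Proof.* Start the process at $\varphi^{-1}(\zeta^{k+1})$. By Grönwall's inequality, its distance from $\zeta^{k+1}$ at time $1$ is at most $CT(1+\sup_{[0,1]}|W|)$. This is less than $r$ with probability at least $1/2$. The starting point is within $O(r)$ of every point of $\mathbb B(\zeta^k)$. By (4.3), each step from $\mathbb B(\zeta^k)$ to $\mathbb B(\zeta^{k+1})$ therefore has probability at least $\exp(-C\beta^{2/3})$. The first claim follows, since $k_0\beta^{2/3}=o(\beta)$.

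For the second claim, alternate $\varphi$ with a radial step of length $r$ towards $\mathbf p_i$. The map $\varphi$ preserves $H$, and each radial step lowers $\sqrt{H-U_i}$ by at least $cr$. The sequence reaches $\mathbf p_i$ in $O(T^{5/12}/r)=O(\beta^{1/4})$ steps and can then remain there. ∎

Now fix a nonempty proper subset $J\subset\mathcal I$ and put $h=h(J)$. Each component of $\{U<h\}$ contains a local minimum, and its minima lie either all in $J$ or all outside $J$. Let $\Omega_-$ and $\Omega_+$ be the unions of the components of the first and second kind.

Some component of $\{U\le h\}$ meets both $\Omega_-$ and $\Omega_+$. It is covered by their closures, because a local minimum at level $h$ is isolated in $\{U\le h\}$. The two closures therefore meet at a point $p_*$, near which $\{U<h\}$ is disconnected. By the Morse lemma, $p_*$ is a critical point of index one with $U(p_*)=h$.

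The unstable manifold theorem gives two Hamiltonian trajectories $(\gamma_\pm(s),\dot\gamma_\pm(s))$, $s\le0$, that converge exponentially to $(p_*,0)$ as $s\to-\infty$. They leave in opposite directions along the negative eigenvector of $\nabla^2U(p_*)$, and have energy $h$. After shifting time and choosing the labels, $\gamma_\pm(0)$ is close to $p_*$, lies in $\Omega_\pm$, and $\dot\gamma_\pm(0)\ne0$. Set
$$\zeta^\pm=\big(\gamma_\pm(0),\,(1-r)\dot\gamma_\pm(0)\big),\qquad\text{so that}\qquad H(\zeta^\pm)\le h-cr.$$

Write $\check\zeta=(x,-v)$ for $\zeta=(x,v)$. These points have two properties.

(P1) There is a pseudo-orbit from $\check\zeta^-$ to $\zeta^+$. It follows $\gamma_-$ backwards for $O(\ln\beta)$ steps, waits at $(p_*,0)$, and follows $\gamma_+$ for $O(\ln\beta)$ steps.

(P2) For $\Gamma\in\{G,G^\top\}$, the process started at $\zeta^\pm$ stays in $\{H<h,\ x\in\Omega_\pm\}$ until time $2\tau$, with probability tending to one. This follows from (4.9), since $\beta r=\beta^{1/3}\gg\beta^{1/4}$.

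Finally, define
$$\mathcal J=\int_0^{\tau/4}v_s^\top SD^{-1}Sv_s\,ds.$$

**Lemma 12.** *There is $i\in J$, which may depend on $t$, such that uniformly in $\zeta\in\mathcal O_i$,*
$$\mathbf P^G_\zeta\Big(\zeta_\tau\in\bigcup_{j\notin J}\mathcal N_j\Big)\ge e^{-\beta c_*-o(\beta)},\qquad c_*=\frac{h-U_i}{\theta_-}.$$
*The same conclusion holds with any constant $c_*$ such that $\mathcal J\le\beta c_*+o(\beta)$ with $\mathbf P^{G^\top}_{\zeta^-}$-probability tending to one.*

*Proof. Step 1: descent with negative friction.* Work under $\mathbf P^{G^\top}_{\zeta^-}$. By (4.7), $\int_0^{\tau/4}|v|^2$ has expectation $O(\beta)$. Stochastic integrals with integrand $O(|v|)$ are therefore $o(\beta)$ in probability. Since $SD^{-1}S\le S/\theta_-$, equation (4.7) also gives, with probability tending to one,
$$\mathcal J\le\beta\,\frac{h-H(\zeta_{\tau/4})}{\theta_-}+o(\beta).$$

Changing the friction from $G^\top$ to $-G$ adds the drift $2TSv$. The Girsanov density that makes this change on $[0,\tau/4]$ is
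$$\exp\Big(\int_0^{\tau/4}(\sigma^\top D^{-1}Sv)\cdot dW-\mathcal J\Big).$$
It has mean one, because both equations have globally Lipschitz coefficients.

By (P2) and Lemma 10(ii), there is $i\in J$ such that $\zeta_{\tau/4}\in\mathcal N_i$ with probability at least $1/(2|\mathcal I|)$. On this event, $H(\zeta_{\tau/4})\ge U_i$. For either choice of $c_*$, we conclude that
$$\mathbf P^{-G}_{\zeta^-}(\zeta_{\tau/4}\in\mathcal N_i)\ge e^{-\beta c_*-o(\beta)}.$$
Put $\tau_1=\tau/4+k_0$. By (4.3) and Lemma 11,
$$\inf_{\zeta\in\mathbb B(\zeta^-)}\mathbf P^{-G}_\zeta\big(\zeta_{\tau_1}\in\mathbb B(\mathbf p_i)\big)\ge e^{-\beta c_*-o(\beta)}.\tag{4.10}$$

*Step 2: time reversal.* For a fixed noise path, the solution map $\zeta_0\mapsto\zeta_{\tau_1}$ with friction $G$ is a diffeomorphism with Jacobian $e^{-T\tau_1\mathrm{Tr}\,G}$. The reversed path $\check\zeta_{\tau_1-s}$ solves (4.1) with friction $-G$, driven by the Wiener process $W_{\tau_1}-W_{\tau_1-s}$. Changing variables and averaging over the noise gives
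$$\int_{\mathbb B(\mathbf p_i)}\mathbf P^G_\zeta\big(\zeta_{\tau_1}\in\mathbb B(\check\zeta^-)\big)\,d\zeta=e^{T\tau_1\mathrm{Tr}\,G}\int_{\mathbb B(\zeta^-)}\mathbf P^{-G}_\zeta\big(\zeta_{\tau_1}\in\mathbb B(\mathbf p_i)\big)\,d\zeta.$$
The two balls have equal volume and $\mathrm{Tr}\,G>0$. So the integrand on the left satisfies the lower bound in (4.10) at some point of $\mathbb B(\mathbf p_i)$. By (4.3), it satisfies a bound of the same form at every point of that ball.

*Step 3: concatenation.* Under $\mathbf P^G_\zeta$ with $\zeta\in\mathcal O_i$, consider four successive moves.

1. Reach $\mathbb B(\mathbf p_i)$ at time $\tau_1$. This has probability at least $e^{-o(\beta)}$, by (4.9) and Lemmas 10(ii) and 11.
2. Reach $\mathbb B(\check\zeta^-)$ after a further time $\tau_1$. This has probability at least $e^{-\beta c_*-o(\beta)}$, by Step 2.
3. Reach $\mathbb B(\zeta^+)$ after a further time $k_0$. This has probability at least $e^{-o(\beta)}$, by (P1) and Lemma 11.
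4. Lie in $\bigcup_{j\notin J}\mathcal N_j$ after the remaining time $\tau/2-3k_0$. This has probability at least $e^{-o(\beta)}$, by (P2), Lemma 10(ii) and (4.3).

The Markov property completes the proof. ∎

*Proof of Proposition 1.* For (i), suppose that $s_k\le t$ and $R_{s_k}\le\beta^{1/8}$. Apply Lemma 10(i) with a neighbourhood whose closure lies in the interior of $\bigcup_i\mathcal O_i$, and then apply Lemma 9. This shows that avoiding $\bigcup_i\mathcal O_i$ on $[s_k+\tau,s_k+2\tau]$ has negligible conditional probability. There are at most $w$ such indices $k$. Lemma 8(i) and the bound $R\ge T|z|^2$ now give (i).

On $\{I_k=i\}$ we have $R_{s_k}\le2\beta^{1/8}$, so Lemma 9 applies at time $s_k$. It turns (4.9) into (ii). It turns Lemma 12 into (iii), because the $\sqrt T$-neighbourhood of $\mathcal N_j$ lies in $\mathcal O_j$. ∎

### 4.6 Occupation of the wells

*Proof of Proposition 2.* We write $\lesssim$ for an inequality up to a factor $e^{C\eta\beta}$, where $C$ depends only on $|\mathcal I|$.

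*Step 1: balance of exits and entrances.* Let $\mathcal D\subset\mathcal I$ contain every $i$ with $u_i=0$. Let $1\le k_1\le k_2$ be bounded stopping indices, and put
$$m_i=e^{\beta u_i}\,\mathbb E\,\#\{k:k_1\le k<k_2,\ I_k=i\}.$$
Let $J$ be nonempty and disjoint from $\mathcal D$. Among the steps $k\to k+1$ with $k_1\le k<k_2$, the number of exits from $J$ is at most the number of entrances plus $\mathbf 1\{I_{k_1}\in J\}$. Taking expectations and using (a) and (b) gives
$$\min_{i\in J}m_i\lesssim\max_{i\notin J}m_i+e^{\beta g(J)}\,\mathbb P(I_{k_1}\in J).$$

Fix $i$ with $m_i>\max_{\mathcal D}m$. Apply this inequality successively to the sets $J=\{l:m_l\ge y\}$, where $y$ runs downwards through the values of $m$ in $(\max_{\mathcal D}m,\ m_i]$. Each such set contains $i$ and misses $\mathcal D$, so $g(J)\le g(i,\mathcal D):=\min_{l\in\mathcal D}g_{il}$. We obtain
$$m_i\lesssim\max_{l\in\mathcal D}m_l+e^{\beta g(i,\mathcal D)}\,\mathbb P(I_{k_1}\in\mathcal I\setminus\mathcal D).\tag{4.11}$$
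This is trivial for the remaining $i$. The argument also applies conditionally on the past at $s_{k_1}$.

*Step 2: reaching a deeper well.* Fix $j$ with $u_j>0$ and let $\mathcal D=\{l:\mathsf d_l>\mathsf d_j\}$. For each $i\notin\mathcal D$, there is $i'$ with $u_{i'}<u_i$ and $g_{ii'}\le u_i+\mathsf d_j$. Repeating this until $\mathcal D$ is reached shows that $g(i,\mathcal D)\le u_i+\mathsf d_j$.

Apply (4.11) with $k_2$ the first index $k\ge k_1$ such that $I_k\in\mathcal D\cup\{\dagger\}$. Then $m$ vanishes on $\mathcal D$. So the conditional expectation of $k_2-k_1$ is $\lesssim e^{\beta\mathsf d_j}$, whatever the past. Iterating Markov's inequality gives a geometric tail on this scale. Hence, for a suitable $C$ and
$$\Lambda=e^{\beta(\mathsf d_j+C\eta)},$$
the labels avoid $\mathcal D\cup\{\dagger\}$ during a given time interval of length $\Lambda$ only with negligible probability. For small $\eta_0$, we have $\Lambda=o(w)$.

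*Step 3: induction on the depth.* Number the distinct depths $1,2,\dots$ in decreasing order. We claim that if $\mathsf d_j$ has number $p$, then
$$\mathbb EN_j(s)\lesssim e^{-\beta u_j}\qquad\text{for all }s\in[t-2^{-p}w,\,t].$$
For $p=1$ we have $u_j=0$, and the claim follows from $N_j\le3$.

Let $p>1$, and take $\mathcal D$ and $\Lambda$ from Step 2. Put
$$\mathcal C=\{l:g_{jl}<u_j+\mathsf d_j\}.$$
This set contains $j$. Each $l\in\mathcal C$ has $u_l\ge u_j$, and is joined through $j$ to a state below $u_j$ at height at most $u_j+\mathsf d_j$. Thus $\mathsf d_l\le\mathsf d_j$, and $\mathcal C$ misses $\mathcal D$. Also, $g_{il}\ge u_j+\mathsf d_j$ whenever $i\notin\mathcal C$ and $l\in\mathcal C$.

Let $k_1$ be the first index with $s_k\ge s-2\Lambda$ and $I_k\in\mathcal D\cup\{\dagger\}$. Let $k_2$ be the first index $k\ge k_1$ with $s_k>s$. The induction hypothesis gives $m_l\lesssim\Lambda$ for $l\in\mathcal D$. The last term in (4.11) vanishes, so $m_i\lesssim\Lambda$ for every $i$. By (a), the expected number of entrances into $\mathcal C$ between $k_1$ and $k_2$ is
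$$\lesssim\Lambda\,e^{-\beta(u_j+\mathsf d_j)}\lesssim e^{-\beta u_j}.$$

By Step 2, $s_{k_1}<s-2\tau$ outside a negligible event. In that case $N_j(s)>0$ requires such an entrance. Since $N_j(s)\le3$, the claim follows. Taking $s=t$ proves the proposition. ∎

### 4.7 Transitions in the bent valley

Consider a region in which, in orthonormal coordinates,
$$U=f(x_\parallel)+\tfrac12\omega^2|x_\perp|^2.$$
There the Hamiltonian vector field $L_0=v\cdot\nabla_x-\nabla U\cdot\nabla_v$ conserves both
$$H_\parallel=f(x_\parallel)+\tfrac12v_\parallel^2\qquad\text{and}\qquad H_\perp=\tfrac12\omega^2|x_\perp|^2+\tfrac12|v_\perp|^2.$$
Friction and noise couple these two energies. The next lemma removes the coupling when the valley is narrow.

**Lemma 13.** *Let $q(v)$ be a quadratic form, independent of $\omega$, that is negative definite on each of the subspaces $\{v_\perp=0\}$ and $\{v_\parallel=0\}$. For every sufficiently large $\omega$, there is a smooth function $\chi$ with $q+L_0\chi\le0$ in the region above.*

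*Proof.* For some $c>0$ and some vector $k$, we have $q(v)\le-c|v|^2+v_\parallel\,k\cdot v_\perp$. Choose $b>0$ with $b(1+\|f''\|_\infty)\le c$, and set
$$\chi=-v_\parallel\,k\cdot x_\perp+b\big(f'(x_\parallel)v_\parallel+x_\perp\cdot v_\perp\big).$$
Then
$$L_0\chi=-v_\parallel\,k\cdot v_\perp+f'\,k\cdot x_\perp+b\big(f''v_\parallel^2-f'^2+|v_\perp|^2-\omega^2|x_\perp|^2\big).$$
Hence $q+L_0\chi\le f'\,k\cdot x_\perp-bf'^2-b\omega^2|x_\perp|^2$, which is nonpositive once $2b\omega\ge|k|$. ∎

*Proof of Proposition 3.* Take $U$ from (3.2) and $c_1,c_2$ from (3.1). Let $\mathbf L^\Gamma$ be the generator of (4.1). The lower bounds on $\omega$ below depend only on $(\lambda,A,\Sigma)$, on $f$ and on the constants in (3.1). We fix $\omega$ to satisfy all of them, before choosing $\rho$ or the schedule.

*Leaving the shallower well.* On $\{|x|<2\}$ the potential has the form above, with $x_\parallel=e_-\cdot x$. Put $a_2=1/(2\theta_+)$ and
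$$\Phi=a_1\big(H_\parallel-f(0)\big)+a_2H_\perp,\qquad P=\mathrm{diag}(a_1,a_2I_{n-1}),$$
$$q(v)=-(Pv)^\top Gv+(Pv)^\top D(Pv).$$
The coefficient of $v_\parallel^2$ in $q$ is $-a_1(1-a_1\theta_-)\,e_-^\top Se_-<0$. On $\{v_\parallel=0\}$, we have $q\le-\frac12a_2v^\top Sv$. Lemma 13 therefore supplies a function $\chi$.

Let $\mathcal U=\{|x|<2,\ |x_\parallel|<1,\ \Phi<c_2\}$. This set is bounded, and on it
$$e^{-\beta\Phi-\chi}\,\mathbf L^Ge^{\beta\Phi+\chi}=q+L_0\chi+O(T)\le CT.$$
In $\mathcal U$ we have $H_\perp\le c_2/a_2$, so $|x_\perp|\le1$ and $|x|\le\sqrt2$ for large $\omega$. Moreover, $|x_\parallel|=1$ implies $\Phi\ge a_1d'=c_2$. The process can therefore leave $\mathcal U$ only at a point where $\Phi=c_2$.

For small $\rho$, we have $\mathcal O_2\subset\mathcal U$ and $\Phi\le C\rho$ on $\mathcal O_2$. Optional stopping gives, for $\zeta\in\mathcal O_2$,
$$\mathbf P^G_\zeta(\text{the process leaves }\mathcal U\text{ by time }2\tau)\le\exp\big(-\beta(c_2-C\rho)+C\beta^{1/4}\big).$$
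The set $\mathcal O_1$ is at positive distance from $\mathcal U$. Lemma 9 now gives the second bound of the proposition.

*Leaving the deeper well.* Apply Section 4.5 with $J=\{1\}$. Then $\Omega_-\subset\{e_+\cdot x>3\}$, where the potential has the form above with $x_\parallel=e_+\cdot x$. The trajectory $\gamma_-$ runs along the axis, so $H_\perp(\zeta^-)=0$ and $H_\parallel(\zeta^-)\le d_1$. Put $b_2=2/\theta_-$ and
$$\Psi=b_1H_\parallel+b_2H_\perp,\qquad P'=\mathrm{diag}(b_1,b_2I_{n-1}),$$
$$q'(v)=v^\top SD^{-1}Sv-(P'v)^\top G^\top v.$$
Since $D^{-1}Se_+=e_+/\theta_+$, the coefficient of $v_\parallel^2$ in $q'$ is $(1/\theta_+-b_1)\,e_+^\top Se_+<0$. On $\{v_\parallel=0\}$, we have $q'\le-v^\top Sv/\theta_-$. With $\chi'$ from Lemma 13, on the bounded set $\{H<d_1,\ x\in\Omega_-\}$,
$$v^\top SD^{-1}Sv+\mathbf L^{G^\top}(\beta\Psi+\chi')=q'+L_0\chi'+O(T)\le CT.$$

By (P2), the process stays in this set with $\mathbf P^{G^\top}_{\zeta^-}$-probability tending to one. Until it leaves, the martingale part of $\beta\Psi+\chi'$ has integrand $O(|v|+T)$, and so is $o(\beta)$ in probability. Since $\Psi\ge0$, Itô's formula gives
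$$\mathcal J\le\beta\Psi(\zeta^-)+o(\beta)\le\beta c_1+o(\beta)$$
with probability tending to one. Lemma 12 with $c_*=c_1$, followed by Lemma 9, gives the first bound. ∎

## 5 Conclusions

Under Assumptions 1–3, the convergence theorem of [2] extends to every triple $(\lambda,A,\Sigma)$ that satisfies the fluctuation–dissipation relation at frequency zero, up to a scalar. For every other triple it fails on some double well. The ratio $\kappa$ of the hottest to the coldest directional temperature is the threshold above which the depth ratio of a double well guarantees the correct answer.

We have not treated the borderline case $d_1=\kappa d_2$, singular $D$, degenerate critical points or time discretisations. The proofs also depend on the factor $T_t^{-1}$ in (1.1), which makes the memory time vanish. If the temperature multiplies the noise covariance and the memory time stays fixed, as in the numerical scheme of [2], then Lemma 9 does not apply. The corresponding characterisation for that scaling is left open.
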